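# How rough can a factor be when estimating a product of densities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent $n$-samples are drawn from bounded densities $f$ and $g$ on $\mathbb R^d$. The product $fg$ has Nikol'skii regularity $s$, and $f$ has regularity $\alpha$. For $d\le3$, and in every dimension if $\alpha<1$, we prove that the minimax integrated squared risk for estimating $fg$ has exact order
$$\max\big\{n^{-2s/(2s+d)},\ n^{-4/(1+d/\alpha+d/s)}\big\}.$$
The usual density estimation rate is therefore attainable if and only if $\alpha\ge ds/(3s+d)$, and we attain it adaptively on that region. On the line, this replaces the condition $\alpha>1/2$ of Comte and Duval by a sharp threshold, always smaller than $1/3$. Our estimator is nonlinear in each sample, and we show that no bilinear estimator reaches the threshold. We also show that full adaptation below the threshold is impossible.

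**Keywords.** Bandwidth selection. Density estimation. Minimax rate. Moment matching. Product of densities.

**AMS Classification.** 62G05, 62G07, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be two independent i.i.d. samples with bounded densities $f$ and $g$ on $\mathbb R^d$. The function to be estimated is $p=fg$, and the loss is the squared $\mathbb L^2(\mathbb R^d)$-norm $\|\cdot\|^2$.

Comte and Duval (2022) observed that $p$ may be much smoother than its factors, in which case a product of two well-tuned estimators is a poor choice. Working with $d=1$, they plug an overfitted estimator of $f$ into an estimator built on the second sample. The journal version of their paper applies the same principle to multivariate data. If $p$ has regularity $s$ and $f$ has regularity $\alpha>1/2$, their oracle inequalities give the rate $n^{-2s/(2s+1)}$ adaptively.

Their risk bounds contain the squared bias of the overfitted estimator, whose bandwidth is at least $1/n$. For general $\alpha$, the best these bounds can give is thus
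$$n^{-2s/(2s+1)}+n^{-2\alpha}.\tag{1}$$
Their lower bound is that of direct density estimation and does not involve $\alpha$. This leaves open how much regularity $f$ needs, and what happens when it has less.

We answer both questions. Set
$$\psi_n(\alpha,s)=\max\big\{n^{-s/(2s+d)},\ n^{-2/(1+d/\alpha+d/s)}\big\},\qquad \alpha_*(s)=\frac{ds}{3s+d}.\tag{2}$$
The maximum equals its first term exactly when $\alpha\ge\alpha_*(s)$. We prove that $\psi_n^2$ is the minimax rate, with no logarithmic factor, for all $\alpha,s>0$ when $d\le3$. For example, take $d=s=1$ and $\alpha=1/4$. Then (1) is of order $n^{-1/2}$, no bilinear estimator does better than $n^{-4/7}$, and the minimax rate is $n^{-2/3}$.

Changes of regime caused by rough nuisance functions are classical for integral functionals, see Bickel and Ritov (1988), Birgé and Massart (1995) and Robins *et al.* (2009). For function-valued targets, the closest results concern variance functions (Shen *et al.* (2020)) and heterogeneous treatment effects (Kennedy *et al.* (2024), and Liu and Neykov (2026) for the integrated risk). In the latter problem, a target of regularity $s$ and nuisances of regularities $\alpha,\beta$ give the slow rate $n^{-4/(2+d/(\alpha+\beta)+d/s)}$.

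One could expect this formula to hold here with $\beta=0$. It is indeed a lower bound for bilinear estimators, but the minimax rate is faster. The reason is that, where $p$ is smooth and not small, $g=p/f$ inherits the regularity of $f$. Where $p$ is small, close pairs $(X_i,Y_j)$ are rare and the variance is small. To profit from both effects, the amount of overfitting has to depend on the local level of $p$.

Several of our tools come from elsewhere. Level-dependent bandwidths are used for a single density by Patschkowski and Rohde (2016). We use average interpolation (Donoho (1993)), medians of independent estimates (Nemirovsky and Yudin (1983)), and comparisons across scales in the spirit of Lepski *et al.* (1997). The lower bounds follow the mixture and moment matching approach of the works quoted above. Smooth partitions of unity, Poissonization and random normalization are also combined by Aronow and Lopatto (2026) for variance estimation.

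Section 2 defines the estimator, bounds its risk, and gives the rates and a bandwidth selection rule. Section 3 contains the lower bounds, and Section 4 some remaining questions. The proofs are in Sections 5 and 6.

## 2 Estimation with a level-dependent resolution

### 2.1 Estimator and first risk bound

Throughout this section we assume:

**[A1]** $\|f\|_\infty\le M$ and $\|g\|_\infty\le M$ for a known constant $M$.

A dyadic cube is a set $2^{-k}(z+[0,1)^d)$ with $k\ge0$ and $z\in\mathbb Z^d$. We write $|R|$ for the volume of a cube $R$, and $\varphi_R=|R|^{-1}\int_R\varphi$. The bandwidth $h$ belongs to
$$\mathcal H_n=\{2^{-k}:\ k\ge0,\ n2^{-kd}\ge1\}.$$
Dyadic cubes of side $h$ are called *blocks*. We fix a power of two $K\geq 1$ and divide each block $B$ into $K^d$ *cells* $Q$ of side $h/K$.

Given numbers $\theta=(\theta_Q)_{Q\subset B}$, there is a unique polynomial $\mathcal I\theta$, of degree less than $K$ in each variable, whose averages on the cells are the $\theta_Q$. Indeed, in one variable $K$ vanishing averages force $K$ zeros, and the general case follows by tensorization. By scaling,
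$$\sup_B|\mathcal I\theta|\le\Lambda|\theta|_\infty,\qquad \Lambda=\Lambda(d,K).\tag{3}$$

The estimator depends on $h$ and on a target accuracy $\varepsilon\ge(nh^d)^{-1/2}$. It is built in three steps.

**Splitting.** Draw independent Poisson variables $N,N'$ with mean $n/2$. If one of them exceeds $n$, return the zero function. Otherwise keep $(X_i)_{i\le N}$ and $(Y_i)_{i\le N'}$. Up to this truncation, which is dealt with in the proof, random thinning provides the following mutually independent Poisson processes:

- a pilot process $N_0$ with intensity $ng/4$;
- for each $j\ge0$, nine pairs of processes with intensities $(n_jf,n_jg)$, where $n_j=n/(72(j+1)^2)$.

This is possible because $9\sum_jn_j\le n/4$.

**Initialization.** On each block $B$, set
$$\mu=\min\Big\{M,\frac{4N_0(B)}{nh^d}\Big\},\qquad u_j=2^j\varepsilon\sqrt\mu,\qquad J=\min\{j\ge0:\ u_j\ge2K^dM\mu\},$$
and start from $\widehat\theta^{(J)}=0$.

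**Refinement.** For $j=J-1,\dots,0$, let $q=\mathcal I\widehat\theta^{(j+1)}$. A dyadic cube $R$ contained in a cell $Q\subset B$ is *admissible* if
$$|R|\le\frac1n\qquad\text{and}\qquad \ell_R:=n^2h^du_0|R|\le\max\Big\{1,\frac{q_R}{u_j}\Big\}.\tag{4}$$
All small enough cubes are admissible, so the maximal admissible cubes form a partition $\mathcal P_Q$ of $Q$. For each of the nine pairs $(N^X,N^Y)$ of index $j$, compute
$$T_Q=\frac1{|Q|}\sum_{R\in\mathcal P_Q}\frac{N^X(R)\,N^Y(R)}{n_j^2|R|}.\tag{5}$$
Define $\widehat\theta^{(j)}_Q$ as the point of $[\widehat\theta_Q^{(j+1)}-2u_j,\ \widehat\theta_Q^{(j+1)}+2u_j]$ nearest to the median of these nine values.

The estimator $\widehat p_{h,\varepsilon}$ is equal to $\mathcal I\widehat\theta^{(0)}$ on $B$. It vanishes outside finitely many blocks, and $J=O(\log n)$. Formula (5) averages a product of two overfitted histograms. Rule (4) makes their bins smaller where the current estimate of $p$ is lower.

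The risk bound involves two approximation terms. The first is the $\mathbb L^2$-distance $D_h$ from $p$ to the functions that are, on each block, polynomials of degree less than $K$ in each variable. It is nondecreasing in $h$. For the second, put
$$w_R^2=\big((f-f_R)^2\big)_R+\big((p-p_R)^2\big)_R,\qquad W_k^2=\sum_{R\text{ dyadic of side }2^{-k}}|R|\,w_R^2,$$
and
$$\Omega^2(v)=\sum_{k:\ 2^{-kd}\le1/n}\gamma\big(2^{-kd}/v\big)\,W_k^2,\qquad \gamma(x)=\min(x,1/x)^{2/3}.\tag{6}$$
Thus $\Omega^2(v)$ is a weighted sum of squared histogram biases of $f$ and $p$, centered on bins of volume $v$.

**Proposition 2.1.** *Assume [A1]. Let $h\in\mathcal H_n$, $\varepsilon^2\ge1/(nh^d)$ and $v=1/(n^2h^d\varepsilon)$. There is $\kappa_0=\kappa_0(d,K,M)$ such that*
$$\mathbb E\Big[\|\widehat p_{h,\varepsilon}-p\|^2-\kappa_0\big\{D_h^2+\Omega^2(v)+\varepsilon^2\big\}\Big]_+\le\kappa_0h^d\varepsilon^2.\tag{7}$$
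*In particular, the risk is at most $2\kappa_0\{D_h^2+\Omega^2(v)+\varepsilon^2\}$.*

Since $W_k$ is nonincreasing, $\Omega^2(v)$ is always at most a constant times the squared histogram bias at volume about $1/n$. That bias is the analogue of the extra term of Comte and Duval. The gain is that $v$ can be much smaller than $1/n$: for $\varepsilon^2=1/(nh^d)$, it equals $\varepsilon/n$.

### 2.2 Rates on Nikol'skii balls

Let $\Delta_y\varphi=\varphi(\cdot+y)-\varphi$, and let $\lfloor s\rfloor$ be the integer part of $s$. Define
$$\mathcal N(s,L)=\big\{\varphi:\ \|\varphi\|\le L,\ \ \|\Delta_y^{\lfloor s\rfloor+1}\varphi\|\le L|y|^s\ \text{ for all }y\in\mathbb R^d\big\}.$$
Up to a change of radius, this ball contains the Sobolev ball of order $s$. We consider the class of pairs of densities
$$\mathcal F(\alpha,s)=\big\{(f,g):\ \|f\|_\infty,\|g\|_\infty\le M,\ \ f\in\mathcal N(\alpha,L),\ \ fg\in\mathcal N(s,L)\big\},$$
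where $L,M>0$ are fixed. No regularity is required of $g$, and neither density has to be bounded below. The upper bounds use the following condition.

**[A2]** $\bar\alpha:=\min\{\alpha,\alpha_*(s)\}<1$.

As $\alpha_*(s)<d/3$, **[A2] always holds when $d\le3$**.

**Theorem 2.1.** *Let $\alpha,s>0$ satisfy [A2]. There are constants $c,C>0$, depending on $d,\alpha,s,L,M$, such that for all large $n$,*
$$c\,\psi_n^2(\alpha,s)\le\inf_{\widetilde p}\sup_{(f,g)\in\mathcal F(\alpha,s)}\mathbb E\|\widetilde p-fg\|^2\le C\,\psi_n^2(\alpha,s).$$
*This rate is attained by $\widehat p_{h,\varepsilon}$ with $K>s$, $\varepsilon=\psi_n(\alpha,s)$, and $h$ the power of two in $[\varepsilon^{1/s},2\varepsilon^{1/s})$.*

### 2.3 Bandwidth selection

We select $h$ by a rule of the type of Goldenshluger and Lepski (2011). For a parameter $\alpha_0\in(0,d/3]$, set
$$V(h)=\max\big\{(nh^d)^{-1},\ (n^2h^d)^{-2\alpha_0/(\alpha_0+d)}\big\},\qquad \widehat p_h=\widehat p_{h,\sqrt{V(h)}},\qquad v_h=\frac1{n^2h^d\sqrt{V(h)}}.$$
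The default value is $\alpha_0=d/3$, for which $V(h)=1/(nh^d)$. Define
$$A(h)=\max_{h'\in\mathcal H_n,\ h'\le h}\big[\|\widehat p_h-\widehat p_{h'}\|^2-\kappa V(h')\big]_+,\qquad \widehat h\in\arg\min_{h\in\mathcal H_n}\{A(h)+\kappa V(h)\}.$$

**Theorem 2.2.** *Assume [A1] and $\kappa\ge4\kappa_0$. Then, with $C=C(d,K,M)$,*
$$\mathbb E\|\widehat p_{\widehat h}-p\|^2\le C\Big(\min_{h\in\mathcal H_n}\{D_h^2+\kappa V(h)\}+\mathcal R+\sum_{h\in\mathcal H_n}h^dV(h)\Big),$$
*where $\mathcal R=\max_{h\in\mathcal H_n}\big[\Omega^2(v_h)-\kappa V(h)/(4\kappa_0)\big]_+$.*

**Corollary 2.1.** *Assume $s<K$ and [A2].*

*(i) Take $\alpha_0=d/3$ and $\kappa=4\kappa_0$, so that $\widehat p_{\widehat h}$ does not depend on $\alpha,s,L$. Its maximal risk on $\mathcal F(\alpha,s)$ is $O(n^{-2\bar\alpha/(d-\bar\alpha)})$. For every $\alpha\ge\alpha_*(s)$, this is the minimax rate $n^{-2s/(2s+d)}$.*

*(ii) Suppose $\alpha\le\alpha_*(s)$. Take $\alpha_0=\alpha$ and $\kappa$ a large enough constant, depending only on $d,K,M,\alpha,L$. Then $\widehat p_{\widehat h}$ does not depend on $s$, and its maximal risk on $\mathcal F(\alpha,s)$ is $O(\psi_n^2(\alpha,s))$.*

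For $d=1$, part (i) replaces the term $n^{-2\alpha}$ of (1) by $n^{-2\alpha/(1-\alpha)}$ when $\alpha<1/3$, and removes it when $\alpha\ge1/3$. For $s<K$, one estimator attains the density estimation rate on every class where that rate can be attained at all.

## 3 Lower bounds

The results of this section hold in every dimension, for all $L,M>0$ and all large $n$. The constants $c>0$ do not depend on $n$ or on the estimator.

**Theorem 3.1.** *For all $\alpha,s>0$, every estimator has maximal risk at least $c\,\psi_n^2(\alpha,s)$ on $\mathcal F(\alpha,s)$.*

Call an estimator *bilinear* if
$$\widetilde p(x)=\frac1{n^2}\sum_{i,j=1}^nT(x,X_i,Y_j),$$
where $T$ is deterministic and measurable, and $T(x,\cdot,\cdot)$ is bounded for each $x$. The function $T$ may depend on $n$ and on the class. This covers products of kernel estimators. It also covers the projection and kernel estimators (3) and (12) of Comte and Duval (2022), for any deterministic choice of their two tuning parameters.

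**Proposition 3.1.** *If $\alpha<ds/(2s+d)$, every bilinear estimator has maximal risk at least $c\,n^{-4/(2+d/\alpha+d/s)}$ on $\mathcal F(\alpha,s)$.*

This bound exceeds $\psi_n^2(\alpha,s)$ by a power of $n$. Hence a finer analysis of those estimators could not give Theorem 2.1.

The last result explains why some prior information is used in Corollary 2.1(ii).

**Proposition 3.2.** *Let $\alpha<d/6$, $s>d$ and $\alpha'\ge d/5$. Every estimator has maximal risk at least $c\,n^{-4\alpha/(d+2\alpha)}$ on $\mathcal F(\alpha,s)\cup\mathcal F(\alpha',d/2)$.*

This bound exceeds both $\psi_n^2(\alpha,s)$ and $\psi_n^2(\alpha',d/2)=n^{-1/2}$ by a power of $n$. So no estimator attains the rates $\psi_n^2$ on all classes simultaneously, even up to logarithms.

## 4 Concluding remarks

For real observations with $g$ only bounded, which is the framework of Comte and Duval (2022), the minimax rate on Nikol'skii balls is now known for all regularities of $f$ and $fg$. Overfitting remains the right principle, but its amount should follow the local size of the product.

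When $d\ge4$ and $\min\{\alpha,\alpha_*(s)\}\ge1$, Theorem 3.1 still holds, but we do not prove a matching upper bound, because the bias of (5) only uses first-order regularity. We have also not determined the rates when $g$ has a prescribed positive regularity. Finally, the splitting scheme and the constants were chosen for the proofs, and no claim is made about numerical performance.

## 5 Proofs of Section 2

In Sections 5.1 and 5.2, the symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $d,K,M$.

### 5.1 Preliminary tools

Let $b_R=|f_Rg_R-p_R|$. The second inequality below expresses that $g$ inherits the regularity of $f$ where $p$ is not small.

**Lemma 5.1.** *For every cube $R$,*
$$b_R\le w_R\sqrt{Mg_R}\le Mw_R\qquad\text{and}\qquad p_Rb_R\le M(M+1)w_R^2.$$

*Proof.* We have $p_R-f_Rg_R=((f-f_R)g)_R$. The Cauchy–Schwarz inequality and $(g^2)_R\le Mg_R$ give the first claim. Next, $f_Rg=p-(f-f_R)g$, so
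$$f_R\,(p_R-f_Rg_R)=\big((f-f_R)(p-p_R)\big)_R-\big((f-f_R)^2g\big)_R.$$
Hence $f_Rb_R\le(1+M)w_R^2$. We conclude with $p_R\le Mf_R$. □

We also use the Chernoff bounds, for a Poisson variable $N$ with mean $m$,
$$\mathbb P(N<m/2)\le e^{-m/8},\qquad \mathbb P(N>2m)\le e^{-m/3}.\tag{8}$$

### 5.2 Proof of Proposition 2.1

Extend both samples to infinite sequences and run the construction without truncation. The resulting estimator differs from $\widehat p_{h,\varepsilon}$ only if $\max(N,N')>n$. On this event the loss of $\widehat p_{h,\varepsilon}$ is $\|p\|^2\le M^3$. It therefore contributes at most $2M^3e^{-n/6}\lesssim1/n\le h^d\varepsilon^2$ to (7), and we may work with exact Poisson processes.

On a block $B$, let $\theta=(p_Q)_{Q\subset B}$ and $\rho=p-\mathcal I\theta$. By (3), the map $\varphi\mapsto\mathcal I((\varphi_Q)_Q)$ has norm at most $\Lambda K^{d/2}$ on $\mathbb L^2(B)$. It fixes the polynomials used to define $D_h$, so $\|\rho\|\lesssim D_h$. Define $a_B\geq0$ by
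$$a_B^2=\frac1{h^d}\Big(\int_B\rho^2+\sum_{R\subset B\text{ dyadic},\ |R|\le1/n}\gamma(|R|/v)\,|R|\,w_R^2\Big).$$
Then
$$\sum_Bh^da_B^2=\|\rho\|^2+\Omega^2(v).\tag{9}$$

We first study one refinement step. Let $\mathcal G_j$ be the $\sigma$-field generated by the pilot process and the pairs of index larger than $j$.

**Lemma 5.2.** *There is $C_1=C_1(d,K,M)\ge1$ such that, on the $\mathcal G_j$-measurable event*
$$\mathcal A_j=\big\{\mu\ge g_B/2,\ \ j<J,\ \ u_j\ge C_1a_B,\ \ |\widehat\theta^{(j+1)}-\theta|_\infty\le2u_j\big\},$$
*we have $\mathbb P\big(|\widehat\theta^{(j)}-\theta|_\infty>u_j\,\big|\,\mathcal G_j\big)\lesssim(j+1)^{20}2^{-5j}$.*

*Proof.* We work conditionally on $\mathcal G_j$, on the event $\mathcal A_j$. Fix a cell $Q$, and write $u=u_j$, $a=a_B$ and $\pi_R=|R|/|Q|$. Sums run over $R\in\mathcal P_Q$, so $\sum\pi_R=1$. By (3), every cube $R\subset B$ satisfies
$$|q_R-p_R|\le|\rho|_R+2\Lambda u.\tag{10}$$

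**Study of the partition.** Call $R\in\mathcal P_Q$ *coarse* if $R=Q$ or if its dyadic parent has volume larger than $1/n$. A coarse cube has $|R|\gtrsim1/n$, since $h^d\ge1/n$. Otherwise the parent $R'$ lies in $Q$ and violates the second condition of (4):
$$2^d\ell_R>\max\{1,q_{R'}/u\}.\tag{11}$$
As $J\ge1$, we have $\varepsilon\sqrt\mu<2K^dM\mu$. Thus $\sqrt\mu\gtrsim\varepsilon$ and $u_0\gtrsim\varepsilon^2\ge1/(nh^d)$, which gives $\ell_R\gtrsim n|R|$. In both cases, therefore, $\ell_R\gtrsim1$.

Put $x_R=|R|/v=\ell_R/\sqrt\mu$. Since $\mu\le M$, we have $x_R\gtrsim1$, so $x_R^{-2/3}\lesssim\gamma(x_R)$. With Jensen's inequality for the second sum, we obtain
$$\sum\pi_Rx_R^{-2/3}w_R^2\lesssim a^2,\qquad \sum\pi_R(|\rho|_R)^2\lesssim a^2,\qquad \sum\pi_Rg_R=g_Q\lesssim\mu.\tag{12}$$

**Study of the bias.** The mean of $T_Q$ is $\sum\pi_Rf_Rg_R$, so its bias for $\theta_Q$ is at most $\mathfrak b=\sum\pi_Rb_R$.

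If $\ell_R\le1/\mu$, then $\mu\le x_R^{-2/3}$. By Lemma 5.1, Cauchy–Schwarz and (12),
$$\sum_{\ell_R\le1/\mu}\pi_Rb_R\lesssim\Big(\sum_{\ell_R\le1/\mu}\pi_Rw_R^2\Big)^{1/2}\sqrt\mu\lesssim a.$$

If $\ell_R>1/\mu$, then $1/\ell_R\le x_R^{-2/3}$. So the numbers $t_R=w_R/\sqrt{\ell_R}$ satisfy $\sum_{\ell_R>1/\mu}\pi_Rt_R^2\lesssim a^2$. By (4) and (10),
$$u\ell_R\le p_R+|\rho|_R+(2\Lambda+1)u.$$
Multiply this by $b_R/(u\ell_R)$. Lemma 5.1 and $\ell_R\gtrsim1$ give
$$b_R\lesssim\frac{w_R^2+w_R|\rho|_R+uw_R}{u\ell_R}\lesssim\frac{t_R^2+t_R|\rho|_R}{u}+t_R.$$
Summing, and using Cauchy–Schwarz and (12) again, we get $\mathfrak b\lesssim a+a^2/u$. We choose $C_1$ so that $u\ge C_1a$ implies $\mathfrak b\le u/2$.

**Study of the variance.** The product of independent Poisson variables with means $x,y$ has variance $xy(1+x+y)$. In (5) these means are at most $M$, because $|R|\le1/n$, and different cubes give independent terms. Thus
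$$\operatorname{Var}(T_Q)\lesssim\frac1{n_j^2|Q|^2}\sum f_Rg_R\lesssim(j+1)^4\,u_0\sum\pi_R\frac{f_Rg_R}{\ell_R}.\tag{13}$$
Coarse cubes have $\ell_R\gtrsim nh^du_0\ge u_0/\varepsilon^2$. By (12), their contribution to the last sum is $\lesssim\varepsilon^2\mu/u_0=u_0$.

For the other cubes, $p\ge0$, (10) and (11) give
$$f_Rg_R\le b_R+2^dp_{R'}\lesssim b_R+u\ell_R+|\rho|_{R'}.$$
Among those of a given side length, $\sum\pi_R|\rho|_{R'}\le|\rho|_Q\lesssim a$. The possible values of $\ell_R$ lie in a geometric progression and are $\gtrsim1$, so the sum of their inverses is bounded. These cubes therefore contribute $\lesssim\mathfrak b+u+a\lesssim u$. From (13),
$$\operatorname{Var}(T_Q)\lesssim(j+1)^4u_0u=(j+1)^42^{-j}u^2.$$

By Chebyshev's inequality, $|T_Q-\theta_Q|>u$ has probability $\lesssim(j+1)^42^{-j}$. The median can be farther than $u$ from $\theta_Q$ only if at least five of the nine independent copies are. The interval onto which the median is projected contains $\theta_Q$, so the projection does not increase the error. A union bound over the $K^d$ cells ends the proof. □

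**Error on one block.** Let $E_j=\mathcal A_j\cap\{|\widehat\theta^{(j)}-\theta|_\infty>u_j\}$. By construction,
$$|\widehat\theta^{(0)}-\widehat\theta^{(j)}|_\infty\le\sum_{i<j}2u_i\le2u_j\qquad(0\le j\le J).\tag{14}$$
Note also that $|\theta|_\infty\le K^dMg_B$.

Suppose first that $\mu\ge g_B/2$. Then $|\widehat\theta^{(J)}-\theta|_\infty\le u_J$. Let $j_*$ be the smallest $j$ with $|\widehat\theta^{(j)}-\theta|_\infty\le u_j$. By (14), $|\widehat\theta^{(0)}-\theta|_\infty\le3u_{j_*}$. Moreover, either $j_*=0$, or $u_{j_*-1}<C_1a_B$, or $E_{j_*-1}$ occurs.

Suppose now that $\mu<g_B/2$. If $J=0$, then $\widehat\theta^{(0)}=0$. Otherwise $u_J\le4K^dM\mu$, and (14) applies with $j=J$. Either way, $|\widehat\theta^{(0)}-\theta|_\infty\lesssim g_B$.

In all cases,
$$|\widehat\theta^{(0)}-\theta|_\infty^2\lesssim a_B^2+Z_B,\qquad Z_B=\varepsilon^2\mu\Big(1+\sum_{j\ge0}4^j\mathbf 1_{E_j}\Big)+g_B^2\mathbf 1_{\{\mu<g_B/2\}}.\tag{15}$$

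By Lemma 5.2 and Minkowski's inequality, the conditional $\mathbb L^2$-norm of $\sum_j4^j\mathbf 1_{E_j}$ given $\mu$ is
$$\lesssim\sum_j4^j(j+1)^{10}2^{-5j/2}<\infty.$$
Also $\mathbb E\mu\le g_B$ and $\mathbb E\mu^2\le Mg_B$. Since $g_B\le M$, (8) gives
$$\mathbb P(\mu<g_B/2)\le e^{-nh^dg_B/32}\le e^{-g_B/(32\varepsilon^2)}.$$
It follows that $\mathbb EZ_B\lesssim\varepsilon^2g_B$ and $\mathbb EZ_B^2\lesssim\varepsilon^4g_B$.

**Summation over blocks.** The variables $Z_B$ are independent, because $Z_B$ depends only on the restrictions of the processes to $B$. As $\sum_Bh^dg_B=1$, the sum $\Sigma=\sum_Bh^dZ_B$ satisfies $\mathbb E\Sigma\lesssim\varepsilon^2$ and $\operatorname{Var}\Sigma\lesssim\varepsilon^4h^d$. The inequality $(x-t)_+\le x^2/(4t)$ gives
$$\mathbb E\big[\Sigma-\mathbb E\Sigma-\varepsilon^2\big]_+\lesssim h^d\varepsilon^2.$$
Finally, (3), (9) and (15) give $\|\widehat p_{h,\varepsilon}-p\|^2\lesssim D_h^2+\Omega^2(v)+\Sigma$. This proves (7). □

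### 5.3 Proof of Theorem 2.1

The lower bound is Theorem 3.1. For the upper bound, note that $\bar\alpha<\min\{1,s,d/3\}$. By Lemma 7.1, $f$ and $p$ belong to $\mathcal N(\bar\alpha,CL)$, and $W_k\le CL2^{-k\bar\alpha}$. As $2\bar\alpha/d<2/3$, the sum of $\gamma(x)x^{2\bar\alpha/d}$ over any geometric progression of ratio $2^d$ is bounded by a constant. Therefore
$$D_h\le CLh^s,\qquad \Omega^2(v)\le C_2L^2v^{2\bar\alpha/d}\quad\text{for all }v>0.\tag{16}$$

Since $\varepsilon=\psi_n(\alpha,s)=\psi_n(\bar\alpha,s)\le1$, we have $n\varepsilon^{2+d/s}\ge1$ and $n^2\varepsilon^{1+d/\bar\alpha+d/s}\ge1$. The first inequality shows that $h\in\mathcal H_n$ and $\varepsilon^2\ge1/(nh^d)$. The second shows that $v\le\varepsilon^{d/\bar\alpha}$. Proposition 2.1 and (16) then bound the risk by $C\varepsilon^2$. Averaging over the auxiliary randomness gives a nonrandomized estimator with no larger risk. □

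### 5.4 Proof of Theorem 2.2

Let $\zeta$ be the sum over $h\in\mathcal H_n$ of the positive parts in (7), with $\varepsilon^2=V(h)$. Then $\mathbb E\zeta\le\kappa_0\sum_hh^dV(h)$. By the definition of $\mathcal R$ and $\kappa\ge4\kappa_0$, for every $h$,
$$\|\widehat p_h-p\|^2\le\kappa_0(D_h^2+\mathcal R)+\tfrac\kappa2V(h)+\zeta.\tag{17}$$
Applying this to $h'\le h$, for which $D_{h'}\le D_h$, gives
$$A(h)\le2\|\widehat p_h-p\|^2+2\kappa_0(D_h^2+\mathcal R)+2\zeta.$$
Whichever of $h$ and $\widehat h$ is the smaller,
$$\|\widehat p_{\widehat h}-\widehat p_h\|^2\le A(h)+\kappa V(\widehat h)+A(\widehat h)+\kappa V(h)\le2\{A(h)+\kappa V(h)\}.$$
Combining these three inequalities and taking expectations proves the theorem. □

### 5.5 Proof of Corollary 2.1

(i) Here $v_h=\sqrt{V(h)}/n$. With $\tau=\bar\alpha/d$, (16) gives
$$\mathcal R\le\sup_{t>0}\big\{C_2L^2(t/n)^{2\tau}-t^2\big\}\le Cn^{-2\tau/(1-\tau)}.$$
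The two other terms of Theorem 2.2 are $O(n^{-2s/(2s+d)})$ and $O(\log(n)/n)$. Finally, $\tau/(1-\tau)\le s/(2s+d)$, with equality when $\bar\alpha=\alpha_*(s)$.

(ii) Here $\bar\alpha=\alpha$, and by Lemma 7.1 the constant $C_2$ can be taken to depend only on $d,K,\alpha$. The definition of $V(h)$ gives $v_h^{2\alpha/d}\le V(h)$. Hence $\mathcal R=0$ when $\kappa\ge4\kappa_0\max\{1,C_2L^2\}$. The bandwidth of Theorem 2.1 satisfies $D_h^2+V(h)\le C\psi_n^2$. Lastly,
$$\sum_hh^dV(h)\le\frac{|\mathcal H_n|}n+Cn^{-4/(1+d/\alpha)}\le C\psi_n^2.\qquad\square$$

## 6 Proofs of Section 3

Here $C$ denotes constants independent of $n$ and of the estimator. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. All random functions below have finitely many possible realizations.

### 6.1 Preliminary tools

**Dilation.** Replace $f,g$ by $t^{-d}f(\cdot/t)$ and $t^{-d}g(\cdot/t)$. For large fixed $t$, this maps a class with any given radii into the class with radii $L,M$. It multiplies risks by $t^{-3d}$ and preserves bilinearity. So it suffices to prove each bound for one choice of radii independent of $n$.

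**Regularity.** Suppose that $\varphi$ is supported in a set of volume $V_0$, and that its derivatives of each order $i\geq0$ are bounded by $C_iAr^{-i}$, where $r\le1$. Then $\|\Delta_y^k\varphi\|\le CA\sqrt{V_0}\min(1,|y|/r)^k$, so
$$\varphi\in\mathcal N\big(s,\,CA\sqrt{V_0}\,r^{-s}\big).\tag{18}$$

**Fixed functions.** Let $f_0$ be a smooth compactly supported density equal to $1/2$ on $[0,1]^d$. Let $f_1$ be a translate of $f_0$ whose support avoids that of $f_0$ and $[-2,3]^d$. Let $\phi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $0\le\phi\le1$.

For $i=2,3$, let $\chi_i\ge0$ be smooth and compactly supported in $(-1,1)^d$, with
$$\sum_{z\in\mathbb Z^d}\chi_i(\cdot-z)^i=1.$$
Such a function is obtained from a bump $\chi\geq 0$, positive on $[-1/2,1/2]^d$, by dividing it by $(\sum_z\chi(\cdot-z)^i)^{1/i}$.

When $1/h$ is an integer, we tile $[0,1)^d$ by cubes $B_k=x_k+[0,h)^d$ and set $\phi_k=\phi((\cdot-x_k)/h)$.

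**Poissonization.** Let $\mathbf f,\mathbf g\ge0$ be random functions whose product $\mathbf p$ is deterministic. Assume that their integrals $Z_f,Z_g$ lie in $[c_0,1/c_0]$. Assume also that $(\mathbf f/Z_f,\mathbf g/Z_g)$ always belongs to a class on which an estimator $\widetilde p$ has maximal risk $\mathfrak r$.

Given $(\mathbf f,\mathbf g)$, observe two independent Poisson processes with intensities $(2n/c_0)\mathbf f$ and $(2n/c_0)\mathbf g$. Define $\widetilde p'$ by applying $\widetilde p$ to $n$ points drawn without replacement from each process, and set $\widetilde p'=0$ if there are too few points. Conditionally on $(\mathbf f,\mathbf g)$ and on the numbers of points, these are i.i.d. samples from the normalized densities. By (8),
$$\mathbb E\|\widetilde p'-\mathbf p\|^2\le2\mathfrak r+C\|\mathbf p\|^2\big\{\mathbb E(Z_f-1)^2+\mathbb E(Z_g-1)^2+e^{-n/4}\big\}.\tag{19}$$

The next lemma compares mixtures built from overlapping multiplicative perturbations.

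**Lemma 6.1.** *Let $\mathcal Z\subset\mathbb Z^d$ be finite, $O_z=r(z+(-1,1)^d)$, $m=nr^d\le1$ and $\lambda\le1$. For $i=0,1$, let $(F_z^i,G_z^i)_{z\in\mathcal Z}$ be independent random pairs of functions with values in $[1/2,2]$, equal to $1$ outside $O_z$. Assume that, pointwise,*
$$\mathbb EF_z^0=\mathbb EF_z^1,\qquad \mathbb EG_z^0=\mathbb EG_z^1.$$
*Let $(\bar f,\bar g)$ be a random pair of nonnegative integrable functions, independent of these, with $\bar f\le C_0\lambda$ and $\bar g\le C_0$ on $\bigcup_zO_z$. Let $P_i$ be the law of two conditionally independent Poisson processes with intensities $n\bar f\prod_zF_z^i$ and $n\bar g\prod_zG_z^i$. Then, with $C=C(d,C_0)$,*
$$H^2(P_0,P_1)\le C|\mathcal Z|\,m^2.$$
*If moreover $\mathbb E[G_z^0(x)G_z^0(y)]=\mathbb E[G_z^1(x)G_z^1(y)]$ for all $x,y,z$, then*
$$H^2(P_0,P_1)\le C|\mathcal Z|\,m^2(\lambda+m).$$

*Proof.* Split $\mathcal Z$ into $2^d$ classes according to $z$ modulo $2$. Within a class, the cubes $O_z$ are disjoint. We pass from $P_0$ to $P_1$ by changing the superscript from $0$ to $1$, one class at a time. By the triangle inequality for $H$, it suffices to bound one such step.

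By joint convexity of $H^2$, we may condition on $\bar f,\bar g$ and on the factors of the other classes. The two laws are then products over the cubes $O_z$ of the class being changed, and they agree on the complement. Since $H^2$ is subadditive over products, it suffices to consider one cube.

Regard the two processes on $O_z$ as a single process on the disjoint union $S$ of two copies of $O_z$. Its intensity is $(1+U^i)\nu$, where $U^i$ equals $2F_z^i-1$ on the first copy and $2G_z^i-1$ on the second. Thus $0\le U^i\le3$. The measure $\nu$ does not depend on $i$. It has mass at most $C\lambda m$ on the first copy and at most $Cm$ on the second.

With respect to the Poisson law $P_\nu$ of intensity $\nu$, the Poisson law of intensity $(1+U)\nu$ has density
$$\mathcal L_U=e^{-\int U\,d\nu}\prod_{\text{points }x}(1+U(x))\ge e^{-C}.$$
The exponential formula for Poisson processes gives $\int\mathcal L_U\mathcal L_{U'}\,dP_\nu=\exp(\int UU'\,d\nu)$. The squared Hellinger distance on the cube is thus at most a constant times
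$$\int(\mathbb E\mathcal L_{U^0}-\mathbb E\mathcal L_{U^1})^2dP_\nu=\sum_{k\ge1}\frac1{k!}\int_{S^k}\big(\mathbb E(U^0)^{\otimes k}-\mathbb E(U^1)^{\otimes k}\big)^2d\nu^{\otimes k}.$$
The term $k=1$ vanishes, the term $k=2$ is $O(m^2)$, and the remaining terms sum to $O(m^3)$. Under the additional assumption, the integrand for $k=2$ vanishes when both points lie in the second copy. That term is then $O(\lambda m^2)$. □

### 6.2 Proof of Theorem 3.1

**The first term of (2).** Take $1/h=\lceil n^{1/(2s+d)}\rceil$, $f=f_0$ and
$$g_\omega=f_0+\delta h^s\sum_k\omega_k(\partial_1\phi)\big((\cdot-x_k)/h\big),\qquad \omega_k\in\{0,1\}.$$
For small fixed $\delta$, these are densities. By (18), the pairs $(f_0,g_\omega)$ belong to $\mathcal F(\alpha,s)$ with fixed radii. If $\omega,\omega'$ differ in one coordinate, the laws of the samples satisfy $H^2\le Cn\delta^2h^{2s+d}\le1/4$. Lemma 7.2 gives the lower bound $ch^{2s}$. It remains to treat $\alpha<\alpha_*(s)$.

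**Construction of the mixtures.** This construction only requires $\alpha\le s$. Let $\xi$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\mathbb E\xi^3=2$. Near $a=0$,
$$\mathsf m(a):=\mathbb E\frac1{1+a\xi}=1+2a^2-2a^3+O(a^4),\qquad \log\frac{\mathsf m(-a)}{\mathsf m(a)}=4a^3+O(a^5).$$
The last function can therefore be written $\Phi(a)^3$, with $\Phi$ analytic, $\Phi(0)=0$ and $\Phi'(0)>0$. In particular $\Phi$ has a smooth inverse near $0$.

For $\lambda\in(0,1]$, set $r=\lambda^{1/\alpha}$ and $1/h=\lfloor\lambda^{-1/s}\rfloor$. Then $r\le\lambda^{1/s}\le h\le2\lambda^{1/s}$. Let $\xi_{kz}$ be independent copies of $\xi$, and put
$$a_{kz}(x)=\Phi^{-1}\big(\delta\,\phi_k(x)\,\chi_3(x/r-z)\big),$$
$$G^0_{kz}=1+a_{kz}\xi_{kz},\quad F^0_{kz}=\frac1{G^0_{kz}},\qquad G^1_{kz}=1-a_{kz}\xi_{kz},\quad F^1_{kz}=\frac{e^{-\Phi(a_{kz})^3}}{G^1_{kz}}.$$
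We fix $\delta>0$ so small that all these factors lie in $[1/2,2]$.

The functions $G^0_{kz}$ and $G^1_{kz}$ have mean $1$ and the same covariance function. By the definition of $\Phi$, we have $\mathbb EF^1_{kz}=\mathsf m(a_{kz})=\mathbb EF^0_{kz}$. All the moment conditions of Lemma 6.1 thus hold.

For $\omega\in\{0,1\}^{h^{-d}}$, define
$$\mathbf f_\omega=(f_1+\lambda f_0)\prod_{k,z}F_{kz}^{\omega_k},\qquad \mathbf g_\omega=f_0\prod_{k,z}G_{kz}^{\omega_k}.$$
Because $\sum_z\chi_3(\cdot-z)^3=1$, their product is deterministic and does not oscillate at scale $r$:
$$\mathbf p_\omega=\lambda f_0^2\exp\Big(-\delta^3\sum_k\omega_k\phi_k^3\Big)=\lambda f_0^2+\sum_k\omega_k\eta_k,\qquad \eta_k=\frac\lambda4\big(e^{-\delta^3\phi_k^3}-1\big).$$
The $\eta_k$ have disjoint supports, and $\sum_k\|\eta_k\|^2=c_1\lambda^2$ for a constant $c_1>0$.

**Membership in the class.** At each point, at most $2^d$ factors of each product differ from $1$. So $\mathbf f_\omega$ and $\mathbf g_\omega$ are uniformly bounded, and their integrals lie in a fixed interval $[c_0,1/c_0]$. The derivatives of order $i$ of $\mathbf f_\omega-f_1$ are $O(\lambda r^{-i})$, and those of $\mathbf p_\omega$ are $O(\lambda h^{-i})$. By (18), every normalized pair belongs to $\mathcal F(\alpha,s)$ with fixed radii.

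Moreover $Z_f=1+O(\lambda)$ and $\mathbb EZ_g=1$. The values of $\mathbf g_\omega$ at points at sup-distance at least $2r$ are independent, so $\operatorname{Var}Z_g\le Cr^d$. Since $\|\mathbf p_\omega\|\le C\lambda$, (19) gives, as $n\to\infty$ and $\lambda\to0$,
$$\max_\omega\mathbb E_\omega\|\widetilde p'-\mathbf p_\omega\|^2\le2\mathfrak r+o(\lambda^2).\tag{20}$$

**Conclusion.** Take $\lambda=c_2n^{-2/(1+d/\alpha+d/s)}$. The condition $\alpha<\alpha_*(s)$ reads $d/\alpha>3+d/s$, and it implies
$$\frac{nr^d}\lambda=n\lambda^{d/\alpha-1}\longrightarrow0.$$
Let $\omega,\omega'$ differ only in coordinate $k$. At most $C(h/r)^d$ cubes $O_z$ meet $B_k$. Apply the second part of Lemma 6.1 to them, with all other factors included in $(\bar f,\bar g)$. For large $n$,
$$H^2(P_\omega,P_{\omega'})\le C(h/r)^d(nr^d)^2\lambda\le Cn^2\lambda^{1+d/\alpha+d/s}\le\frac14,$$
provided $c_2$ is small. Lemma 7.2 and (20) give $\mathfrak r\ge c\lambda^2$. □

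### 6.3 Proof of Proposition 3.1

Let $\mathfrak r<\infty$ be the maximal risk of a bilinear estimator. We use the mixtures of Section 6.2 with $\lambda=n^{-2/(2+d/\alpha+d/s)}$, and radii large enough for the class to contain $(f_0,f_0)$.

Under $(f_0,f_0)$, the Hoeffding decomposition gives $\operatorname{Var}\widetilde p(x)\ge n^{-2}\operatorname{Var}T(x,X_1,Y_1)$. Also $\|\mathbb E\widetilde p\|^2\le2\mathfrak r+C$. Hence
$$\int_{\mathbb R^d}\int_{[0,1]^{2d}}T^2(x,y,y')\,dy\,dy'\,dx\le C(n^2\mathfrak r+1).\tag{21}$$

Write $\mathsf T\Gamma(x)=\iint T(x,y,y')\Gamma(y,y')\,dy\,dy'$ and $\Gamma_\omega(y,y')=\mathbb E[\mathbf f_\omega(y)\mathbf g_\omega(y')]$. For each realization, $\mathsf T(\mathbf f_\omega\otimes\mathbf g_\omega)-\mathbf p_\omega$ is $Z_fZ_g$ times the bias of $\widetilde p$ at the normalized pair. By Jensen's inequality,
$$\|\mathsf T\Gamma_\omega-\mathbf p_\omega\|^2\le C\mathfrak r\qquad\text{for all }\omega.\tag{22}$$

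The means of $\mathbf f_\omega(y)$ and $\mathbf g_\omega(y')$ do not depend on $\omega$. These two variables are independent unless $y,y'$ lie in the same $B_k$ and $|y-y'|_\infty<2r$. In that case their joint law depends only on $\omega_k$. Thus $\Gamma_\omega=\Gamma_0+\sum_k\omega_k\Theta_k$, where $\Theta_k$ is supported in $B_k\times B_k$ and $\iint\Theta_k^2\le C\lambda^2h^dr^d$.

Averaging (22) over uniform $\omega$ gives $\sum_k\|\mathsf T\Theta_k-\eta_k\|^2\le C\mathfrak r$. By Cauchy–Schwarz on each $B_k\times B_k$ and (21),
$$c_1\lambda^2\le C\mathfrak r+2\sum_k\|\mathsf T\Theta_k\|^2\le C\mathfrak r+C\lambda^2h^dr^d(n^2\mathfrak r+1).$$
Since $n^2\lambda^2h^dr^d\le2^d$ and $h^dr^d\to0$, we obtain $\mathfrak r\ge c\lambda^2$. □

### 6.4 Proof of Proposition 3.2

Take $r=c_3n^{-2/(d+2\alpha)}$ with $c_3\leq 1$, and $h=r^{2\alpha/d}$. Then $r\le h\le 1$ and $nr^d\le1$. The function $\Psi(t)=t\{(1-e^{-t^2})/t^2\}^{1/2}$ extends smoothly to $t=0$. For small fixed $\delta$, put
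$$\tau=\delta^2\phi^2(\cdot/h),\qquad a_z=\Psi\big(\delta\,\phi(\cdot/h)\,\chi_2(\cdot/r-z)\big).$$
Then $\prod_z(1-a_z^2)=e^{-\tau}$. With independent uniform signs $\sigma_z$, define
$$(\mathbf f^0,\mathbf g^0)=(f_0,\ f_0e^\tau),\qquad (\mathbf f^1,\mathbf g^1)=\Big(f_0\prod_z(1-\sigma_za_z),\ \ f_0e^\tau\prod_z(1+\sigma_za_z)\Big).$$
The two products are $\mathbf p^0=f_0^2e^\tau$ and $\mathbf p^1=f_0^2$, and $\|\mathbf p^0-\mathbf p^1\|^2=c_4h^d$ with $c_4>0$. All four functions have integral $1+O(h^d)$.

Apply (18) with $V_0=h^d$, at scale $h$ to $\mathbf p^0-f_0^2$ and at scale $r$ to $\mathbf f^1-f_0$. Since $h^{d/2}=r^\alpha$, the normalized pairs belong to $\mathcal F(\alpha',d/2)$ and $\mathcal F(\alpha,s)$ respectively, with fixed radii.

All the random factors have mean $1$. The first part of Lemma 6.1, with $\lambda=1$, gives
$$H^2(P_0,P_1)\le C(h/r)^d(nr^d)^2=Cn^2r^{d+2\alpha}\le\frac14$$
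for small $c_3$. Lemma 7.2 with one coordinate and (19) yield $c_4h^d/16\le2\mathfrak r+O(h^{2d}+e^{-n/4})$. As $h^d=r^{2\alpha}$, the result follows. □

## 7 Appendix

The first lemma collects standard consequences of the Marchaud and Whitney inequalities, see DeVore and Lorentz (1993) and DeVore and Popov (1988).

**Lemma 7.1.** *Let $k\ge1$ be an integer, $0<s'\le s<k$ and $\varphi\in\mathcal N(s,L)$. Then $\varphi\in\mathcal N(s',CL)$ with $C=C(d,k,s')$. Moreover, the $\mathbb L^2$-distance from $\varphi$ to the functions that are polynomials of degree less than $k$ on each dyadic cube of side $h$ is at most $C(d,k)Lh^s$.*

The second is Assouad's lemma, see Tsybakov (2009), Theorem 2.12. The form below follows by projecting the estimator on the $\eta_k$ and bounding the total variation distance by $H$.

**Lemma 7.2.** *Let $p_\omega=p_0+\sum_{k=1}^N\omega_k\eta_k$ for $\omega\in\{0,1\}^N$, where the $\eta_k$ are orthogonal. Assume $H^2(P_\omega,P_{\omega'})\le1/4$ whenever $\omega,\omega'$ differ in one coordinate. Then every possibly randomized estimator satisfies*
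$$\max_\omega\mathbb E_\omega\|\widetilde p-p_\omega\|^2\ge\frac1{16}\sum_{k=1}^N\|\eta_k\|^2.$$
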